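# Joint Bounds on Support Lengths and Maximum Deviations in Multi-Step Prediction: A Sharp-Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Zhu bounded the support length and the maximum deviation of an $m$-step prediction error by a conditional entropy, one horizon at a time. We determine how far these bounds can be raised when the horizons are taken together. If the conditional entropies span $H\ge1$ nats and each error is to be covered by $K$ intervals, the largest possible improvement is a factor $1+\Theta\big(H/(H+\ln K)\big)$. For the maximum deviation, the largest possible factor lies between $1.19$ and $4/3$.

## 1. Introduction

A system that plans ahead predicts each data point many times, from increasingly recent observations. In a safety-critical application, every one of these predictions needs a region that is certain to contain its error. The relevant performance limit is therefore the one that applies to all horizons together.

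Let $h_m=h(\mathbf x_k|\mathbf x_{0,\ldots,k-m})$, in nats, and let $\mathbf e_m$ be the error of any $m$-step prediction of $\mathbf x_k$. Fang and Zhu [1, Theorem 4 and Section 4.1] showed that
$$|\mathrm{supp}(\mathbf e_m)|\ge \mathrm e^{h_m},\qquad 2\,\mathrm D_{\max}(\mathbf e_m)\ge \mathrm e^{h_m}. \tag{1}$$
At a single horizon neither bound can be improved. There are analogues for variances [2] and $\mathcal L_p$ norms [3], and the dependence of entropic limits on the horizon is studied in [4]. A Gaussian process meets the variance bounds at all horizons at once. To our knowledge, it has not been determined whether (1) can be met, or nearly met, in this way.

The closest earlier work concerns successive refinement [5]. Under squared error, Lastras and Berger [6] bounded the loss from refining in stages by half a bit. Li [7] constructed nested scalar quantizers whose cell lengths are nearly log-uniform over an octave, which in our terms loses a factor $\sqrt2$. He also proved a converse for deterministic nested partitions. The past of a process can carry far more general information than a partition, and an error support need not be an interval, so that converse does not apply here.

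We show that if the $h_m$ are finely spaced and span $H\ge 1$ nats, then coming within a factor $\mathrm e^g$ of all the support bounds, for small $g$, forces the support of the one-step error to have $\exp(\Omega(H/g))$ components. Conversely, for any prescribed $h_m$, some stationary process comes that close with $\exp(O(H/g))$ intervals. For the maximum deviation, we raise (1) by a factor $1.19$ at some horizon whenever the $h_m$ are finely spaced over a long range, and we show that a factor $4/3$ is never possible.

Section 2 fixes notation. Section 3 proves the bounds and gives the constructions for estimation with nested side information. Section 4 transfers them to prediction, and Section 5 concludes.

## 2. Preliminaries

Random variables are written in boldface, and side information takes values in standard Borel spaces. Logarithms are natural, so our $\mathrm e^h$ is the $2^h$ of [1]. We write $|A|$ for Lebesgue measure and $\mathcal H$ for Shannon entropy, with $\mathcal H(p)$ the binary entropy function. The entropies $h_m$ are assumed finite.

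As in [1], $\mathrm D_{\max}(\mathbf e)$ is the essential supremum of $|\mathbf e-\mathbb E\mathbf e|$. Let $L_K(\mathbf e)$ be the least total length of $K$ closed intervals that cover $\mathrm{supp}(\mathbf e)$. Then
$$|\mathrm{supp}(\mathbf e)|\le L_K(\mathbf e)\le L_1(\mathbf e)\le2\,\mathrm D_{\max}(\mathbf e),$$
and for bounded $\mathbf e$ we have $L_K(\mathbf e)\to|\mathrm{supp}(\mathbf e)|$ as $K\to\infty$. Thus $L_K$ interpolates between the two quantities in (1).

The following lemma collects standard facts [8]: the entropy deficit from a uniform law is a divergence, and it obeys the Hellinger, Pinsker and Donsker–Varadhan inequalities.

**Lemma 1.** *Suppose that $\mathbf x\in\mathbb R^n$ lies almost surely in a set $A(\mathbf y)$ of uniformly bounded volume, and that $h(\mathbf x|\mathbf y)$ is finite. Let $P$ be the law of $(\mathbf x,\mathbf y)$. Let $Q$ be the law under which $\mathbf y$ has the same distribution and $\mathbf x$ is conditionally uniform on $A(\mathbf y)$. Then*
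$$\Delta:=\mathrm{KL}(P\|Q)=\mathbb E\ln|A(\mathbf y)|-h(\mathbf x|\mathbf y)\ge0.$$
*Moreover:*

*(a) $|\sqrt{P(F)}-\sqrt{Q(F)}|\le\sqrt\Delta$ for every event $F$;*

*(b) $|\mathbb E_P\phi-\mathbb E_Q\phi|\le\sqrt{\Delta/2}$ if $0\le\phi\le1$;*

*(c) $\mathbb E_P\phi\le\Delta+\ln\mathbb E_Q\mathrm e^{\phi}$ if $\phi$ is bounded below.*

## 3. Joint Bounds for Estimation

An *estimation scheme* consists of a real random variable $\mathbf x$, side information $\mathbf y_1,\ldots,\mathbf y_M$ in which each $\mathbf y_{m+1}$ is a function of $\mathbf y_m$, and estimates $f_m(\mathbf y_m)$. Its errors are $\mathbf e_m=\mathbf x-f_m(\mathbf y_m)$.

Our main tool is a potential built from $n$ independent copies $(\mathbf x^i,\mathbf y^i)$ of a pair $(\mathbf x,\mathbf y)$. As in Pitman's treatment of location parameters [9], we condition on the differences between the copies:
$$\mathbf d=(\mathbf x^2-\mathbf x^1,\ldots,\mathbf x^n-\mathbf x^1),\qquad J(\mathbf y)=h(\mathbf x^1|\mathbf d,\mathbf y^1,\ldots,\mathbf y^n).$$
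Since conditioning reduces entropy, $J(\mathbf y)\le h(\mathbf x|\mathbf y)$. For $B\subset\mathbb R^n$, define the diagonal section
$$B_d=\{t:(t,t+d_2,\ldots,t+d_n)\in B\}.$$

Suppose that $\mathbf x\in A=\Omega+f(\mathbf y)$ almost surely, where $\ln|\Omega|\le h(\mathbf x|\mathbf y)+g$. Let $B=A^1\times\cdots\times A^n$ be the product of the sets belonging to the copies. For the $n$ copies, the divergence in Lemma 1 is at most $ng$. Under $Q$, the variable $\mathbf x^1$ is uniform on $B_{\mathbf d}$ given $\mathbf d$ and the side information. The chain rule for divergence therefore gives
$$J(\mathbf y)\ge\mathbb E\ln|B_{\mathbf d}|-ng. \tag{2}$$

We first show that an entropy change of order $g$ changes $J$ by a constant.

**Proposition 1.** *Let $g>0$ be smaller than a suitable absolute constant, and let $n=\lfloor1/(1200g)\rfloor$. Let $\mathbf y$ be a function of $\mathbf y'$, and put $h=h(\mathbf x|\mathbf y)$ and $h'=h(\mathbf x|\mathbf y')$. Suppose that $\mathbf x$ lies almost surely in both $A=\Omega+f(\mathbf y)$ and $A'=\Omega'+f'(\mathbf y')$, where*
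$$|\Omega|\le\mathrm e^{h+g},\qquad|\Omega'|\le\mathrm e^{h'+g},\qquad400g\le h-h'\le401g.$$
*Then $J(\mathbf y)\ge J(\mathbf y')+1/20$.*

*Proof.* **Step 1: the sets are nearly nested.** By Lemma 1, $|\Omega|\ge\mathrm e^h$ and $|\Omega'|\ge\mathrm e^{h'}$. Hence $399g\le\ln(|\Omega|/|\Omega'|)\le402g$. For small $g$,
$$0<r:=\frac{|\Omega|}{|\Omega'|}-1\le403g,\qquad\frac{|A\setminus A'|}{|\Omega|}\ge1-\frac{|\Omega'|}{|\Omega|}\ge398g. \tag{3}$$
Put $\mathbf w=|A'\setminus A|/|\Omega'|$. The set $A\cap A'$ contains $\mathbf x$ and is determined by $\mathbf y'$, so
$$h'\le\mathbb E\ln|A\cap A'|=\ln|\Omega'|+\mathbb E\ln(1-\mathbf w)\le h'+g-\mathbb E\mathbf w.$$
We thus have
$$\mathbb E\mathbf w\le g,\qquad|A\setminus A'|/|\Omega'|=r+\mathbf w. \tag{4}$$

**Step 2: a second translate of $\Omega'$ covers much of $A\setminus A'$.** Let $(\tilde{\mathbf x},\tilde{\mathbf y}')$ be a copy of $(\mathbf x,\mathbf y')$ that is conditionally independent of it given $\mathbf y$. Define
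$$\mathbf b=f'(\tilde{\mathbf y}')-f'(\mathbf y'),\qquad\tilde A'=A'+\mathbf b,\qquad\tilde{\mathbf w}=|\tilde A'\setminus A|/|\Omega'|.$$
Then $\tilde{\mathbf x}\in A\cap\tilde A'$ and $\mathbb E\tilde{\mathbf w}\le g$. By (4),
$$\frac{|(\Omega'+\mathbf b)\setminus\Omega'|}{|\Omega'|}=\frac{|\tilde A'\setminus A'|}{|\Omega'|}\le r+\mathbf w+\tilde{\mathbf w}. \tag{5}$$

Put
$$q=\Pr(\tilde{\mathbf x}\in A\setminus A'),\qquad p=\mathbb E\,\frac{|\tilde A'\cap(A\setminus A')|}{|\Omega'|}.$$
Since $h(\tilde{\mathbf x}|\mathbf y')=h$, Lemma 1(a) for the set $A$, together with (3), gives $\sqrt q\ge\sqrt{398g}-\sqrt g$. Since $h(\tilde{\mathbf x}|\mathbf y',\tilde{\mathbf y}')=h'$, Lemma 1(a) for the set $\tilde A'$ gives $\sqrt p\ge\sqrt q-\sqrt g$. Therefore
$$p\ge(\sqrt{398}-2)^2g\ge322g. \tag{6}$$

**Step 3: comparison of diagonal sections.** Take $n$ independent copies of $(\mathbf x,\mathbf y',\tilde{\mathbf y}')$, and let $\mathbf z$ collect all their side information. Put $B=\prod_iA^i$ and $B'=\prod_iA'^i$. Define
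$$F_i=\{t\in B':t_i+\mathbf b^i\in A^i\setminus A'^i\},$$
$$G_i=\{t\in F_i:t_l+\mathbf b^i\in A^l\cap A'^l\text{ for all }l\ne i\},\qquad G=\bigcup_iG_i.$$

The translates $G_i+\mathbf b^i(1,\ldots,1)$ lie in $B\setminus B'$. They are pairwise disjoint, because a point of the $i$-th translate violates the constraints of $B'$ in coordinate $i$ only. Translation along $(1,\ldots,1)$ preserves the length of every diagonal section. Consequently
$$|B_d|\ge|(B\cap B')_d|+|G_d|\ge(1+\phi)\,|(B\cap B')_d|,$$
where $\phi=\phi(d,\mathbf z)=|G_d|/|B'_d|\in[0,1]$, with $0/0=0$.

We have $J(\mathbf y')\le\mathbb E\ln|(B\cap B')_{\mathbf d}|$ and $\ln(1+\phi)\ge\phi\ln2$. Thus (2) gives
$$J(\mathbf y)\ge J(\mathbf y')+(\ln2)\,\mathbb E\phi-ng.$$
Now let $Q$ be the law under which $(\mathbf x^1,\ldots,\mathbf x^n)$ is uniform on $B'$ given $\mathbf z$. Since $h(\mathbf x|\mathbf y',\tilde{\mathbf y}')=h'$, the divergence of the true law from $Q$ is at most $ng$. Also $\mathbb E_Q\phi=Q(G)$. By Lemma 1(b),
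$$J(\mathbf y)\ge J(\mathbf y')+(\ln2)\big(Q(G)-\sqrt{ng/2}\big)-ng. \tag{7}$$

**Step 4: the probability of $G$.** Under $Q$, the events $F_i$ are independent and each has probability $p$.

Condition on the side information of copy $i$. By (4), $F_i$ has conditional probability at most $r+\mathbf w^i$, and it is independent of the other copies. Fix $l\ne i$. Since $A'^l$ is a translate of the same set $\Omega'$, (5) bounds the probability that $\mathbf x^l+\mathbf b^i\notin A'^l$ by $r+\mathbf w^i+\tilde{\mathbf w}^i$. The probability that $\mathbf x^l+\mathbf b^i\in A'^l\setminus A^l$ is at most $\mathbb E\mathbf w^l\le g$. Hence
$$Q(F_i\setminus G_i)\le\mathbb E\big[(r+\mathbf w)\min\{1,\,n(r+\mathbf w+\tilde{\mathbf w}+g)\}\big]\le g+nr(r+3g).$$

For small $g$, (6) gives $np\ge0.268$. Using (3) and $ng\le1/1200$, we obtain
$$Q(G)\ge1-\mathrm e^{-np}-ng-n^2r(r+3g)\ge0.235-0.001-0.114=0.12.$$
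Finally, $\sqrt{ng/2}<0.021$, so the gain in (7) is at least $0.099\ln2-0.001>1/20$. $\square$

The number of intervals limits how far $J$ can fall. This yields the main bound.

**Theorem 1.** *There is an absolute constant $g_0>0$ such that the following holds for $0<g\le g_0$. Consider an estimation scheme whose entropies $h_m=h(\mathbf x|\mathbf y_m)$ satisfy $h_{m+1}-h_m\le g$ and $H=h_M-h_1\ge1$. Suppose that, for every $m$, the error $\mathbf e_m$ lies almost surely in a Borel set $\Omega_m$ with $|\Omega_m|\le\mathrm e^{h_m+g}$. If $\Omega_1$ is a union of $K$ intervals, then*
$$\ln K\ge10^{-4}\,\frac Hg.$$

*Proof.* Take $n$ as in Proposition 1. Put $m_0=1$, and let $m_{j+1}$ be the first index whose entropy is at least $h_{m_j}+400g$, for as long as one exists. Each step raises the entropy by at most $401g$, so there are $N\ge H/(401g)-1$ steps. By Proposition 1,
$$h_M\ge J(\mathbf y_{m_N})\ge J(\mathbf y_1)+N/20. \tag{8}$$

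To bound $J(\mathbf y_1)$, let $B=\prod_i(\Omega_1+f_1(\mathbf y_1^i))$, and let $Q$ be the corresponding conditionally uniform law. If every coordinate lies more than $s$ from the right endpoint of its interval, then $|B_{\mathbf d}|>s$. Hence
$$Q(|B_{\mathbf d}|\le s)\le nKs/|\Omega_1|.$$
The bounded variable $\mathbf v=nK|B_{\mathbf d}|/|\Omega_1|$ therefore satisfies $\mathbb E_Q\mathbf v^{-1/2}\le2$. Lemma 1(c) gives $-\frac12\mathbb E\ln\mathbf v\le ng+\ln2$. With (2) and $|\Omega_1|\ge\mathrm e^{h_1}$, this yields
$$J(\mathbf y_1)\ge h_1-\ln(4nK)-3ng.$$
Substituting in (8), we find
$$\ln K\ge\frac H{8020g}-H-\ln\frac1g-1.$$
For small enough $g_0$, this is at least $10^{-4}H/g$ for all $H\ge1$. $\square$

Only the smallest set $\Omega_1$ is required to consist of few intervals. The other sets may be arbitrary.

### 3.1. Joint bounds on the maximum estimation deviations

When every set is a single interval, a direct argument gives a much better constant. For $0<\alpha<1$, put
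$$\Psi(\alpha)=\int_0^1\exp\left\{\frac{\mathcal H(p)-\mathcal H((1-\alpha)p)}\alpha\right\}\mathrm dp.$$
By concavity of $\mathcal H$, the integrand is nondecreasing in $\alpha$.

**Theorem 2.** *Consider an estimation scheme with entropies $h_m=h(\mathbf x|\mathbf y_m)$ and $h_M>h_1$. Put $\alpha_m=1-\mathrm e^{h_m-h_{m+1}}$, $\alpha=\max_m\alpha_m$ and $S=\sum_{m<M}\alpha_m$. Then*
$$\max_m\frac{2\,\mathrm D_{\max}(\mathbf e_m)}{\mathrm e^{h_m}}\ge\max_m\frac{L_1(\mathbf e_m)}{\mathrm e^{h_m}}\ge\frac{2^{-1/S}}{\Psi(\alpha)}. \tag{9}$$
*As $\alpha\to0$ and $h_M-h_1\to\infty$, the right side tends to*
$$2\Big/\int_0^1p^{-p}(1-p)^{-(1-p)}\,\mathrm dp>1.19.$$

*Proof.* Let $\mathrm e^g$ be the middle quantity in (9), which we may assume finite. Each $\mathbf y_m$ determines an interval $I_m\ni\mathbf x$ of length $\mathrm e^{h_m+g}$. For $m=M-1,\ldots,1$, slide $I_m$ by the least amount that places it inside $I_{m+1}$. It still contains $\mathbf x$ and is still determined by $\mathbf y_m$.

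Let $\mathbf p_m\in[0,1]$ be the relative position of $\mathbf x$ in $I_m$. Then
$$\mathbf p_{m+1}=(1-\alpha_m)\mathbf p_m+\alpha_m\mathbf u_m,$$
where $\mathbf u_m\in[0,1]$ is a function of $\mathbf y_m$. If $\alpha_m>0$, Lemma 1(c) gives
$$\frac{\mathbb E[\mathcal H(\mathbf p_m)-\mathcal H(\mathbf p_{m+1})]}{\alpha_m}\le g+\ln\max_{0\le u\le1}\int_0^1\exp\left\{\frac{\mathcal H(p)-\mathcal H((1-\alpha_m)p+\alpha_mu)}{\alpha_m}\right\}\mathrm dp.$$
The integral is convex in $u$ and symmetric about $u=1/2$. Its maximum is thus $\Psi(\alpha_m)\le\Psi(\alpha)$. Multiplying by $\alpha_m$ and summing, we get
$$-\ln2\le\mathbb E[\mathcal H(\mathbf p_1)-\mathcal H(\mathbf p_M)]\le S\,(g+\ln\Psi(\alpha)),$$
which is (9).

In the stated limit $S\to\infty$. By dominated convergence and symmetry,
$$\Psi(\alpha)\to\int_0^1\mathrm e^{p\mathcal H'(p)}\,\mathrm dp=\int_0^1(1-p)\mathrm e^{\mathcal H(p)}\,\mathrm dp=\frac12\int_0^1\mathrm e^{\mathcal H(p)}\,\mathrm dp.$$
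Writing $s=\mathcal H'(p)$, we have $\mathcal H'^2+\mathcal H''=s^2-2-2\cosh s<0$. So $\mathrm e^{\mathcal H}$ is concave, and the midpoint rule overestimates its integral. Its values at $0.05,0.15,\ldots,0.45$ sum to less than $8.402$. The limit of $\Psi$ is therefore below $0.8402<1/1.19$. $\square$

### 3.2. Tightness of the bounds

We now match Theorem 1. The construction uses the maximum-entropy measure of Shannon and Parry [10, 11] on binary words without long runs of zeros, applied to the *least* significant digits of the error.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $0<g\le1$, $H\ge1$ and $h_1\le\cdots\le h_M\le h_1+H$. Then there are an integer $K\le\exp(C_1H/g)$ and an estimation scheme with bounded $\mathbf x$ such that, for all $m$,*
$$h(\mathbf x|\mathbf y_m)\ge h_m,\qquad L_K(\mathbf e_m)\le\mathrm e^{h_m+g}.$$

*Proof.* For an integer $q\ge2$, let $\lambda\in(3/2,2)$ solve $\sum_{i=1}^q\lambda^{-i}=1$. Put $\epsilon=2-\lambda=\lambda^{-q}$. The quantity $2^q\epsilon=(1-\epsilon/2)^{-q}$ is at least $1$, and it is bounded because $\epsilon\le(2/3)^q$. We can therefore choose $q$ so that $cg\le\epsilon\le g/11$, where $c>0$ is absolute.

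**Step 1: nearly uniform laws on words.** Call a binary word *admissible* if it has no $q$ consecutive zeros, and let $a_t$ count the admissible words of length $t$. Put $v_j=\sum_{i=1}^{q-j}\lambda^{-i}$, so that
$$v_0=1,\qquad v_q=0,\qquad\lambda v_j=v_0+v_{j+1}.$$
Give an admissible word of length $t$ that ends in exactly $j$ zeros the mass $\lambda^{-t}v_j$. By the recursion, these masses form probability laws $\pi_t$, and deleting the last letter maps $\pi_t$ to $\pi_{t-1}$.

Since $1/2\le v_j\le1$ for $j<q$, we have $\lambda^t\le a_t\le2\lambda^t$. At most $\lambda^{t-j}$ admissible words of length $t$ end in exactly $j$ zeros, because deleting those zeros leaves a word of mass $\lambda^{-(t-j)}$. In particular $a_{t+1}\ge2a_t-\lambda^{t-q+1}$, and so
$$1-\epsilon\le\frac{a_{t+1}}{2a_t}\le1. \tag{10}$$

Let $\mathbf v$ be the value of $v_j$ for a word drawn from $\pi_t$. Using $\ln s\le s-1$ and $1-v_j\le2\lambda^{j-q}$, we obtain
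$$\begin{aligned}\ln a_t-\mathcal H(\pi_t)&=\ln\mathbb E\frac1{\mathbf v}+\mathbb E\ln\mathbf v\le\mathbb E\frac{(1-\mathbf v)^2}{\mathbf v}\\&\le\sum_{j<q}\lambda^{-j}(1-v_j)^2\le4\sum_{j<q}\lambda^{j-2q}\le8\epsilon.\end{aligned} \tag{11}$$

**Step 2: errors on the line.** Identify a word of length $t$ with a residue modulo $2^t$, the first letter being the least significant. Put $R=\lceil1/\epsilon\rceil$ and $N=\lceil2(H+1)/\epsilon\rceil$. Let $\boldsymbol\xi_N$ have density $\pi_N(\lfloor s\rfloor\bmod2^N)/R$ on $[0,R2^N)$. With independent fair bits $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_N$, set
$$\boldsymbol\xi_{t-1}=\boldsymbol\xi_t+2^{t-1}\boldsymbol\beta_t,\qquad\mathbf x=\boldsymbol\xi_0.$$
At level $t$, reveal $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_t$ and use the estimate $\sum_{i\le t}2^{i-1}\boldsymbol\beta_i$. The error is $\boldsymbol\xi_t$, which is independent of the revealed bits.

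Adding $2^{t-1}$ modulo $2^t$ flips the last letter. Downward induction on $t$ therefore shows that $\lfloor\boldsymbol\xi_t\rfloor\bmod2^t$ has law $\pi_t$, and that the density of $\boldsymbol\xi_t$ is at most
$$2^{t-N}\pi_t(\lfloor s\rfloor\bmod2^t)/R.$$
Since $0\le\boldsymbol\xi_t<(R+1)2^N$, this error lies in a union of $\ell_t=(R+1)2^{N-t}a_t$ unit intervals. By the density bound and (11),
$$h(\boldsymbol\xi_t)\ge\ln(R2^{N-t})+\mathcal H(\pi_t)\ge\ln\ell_t-9\epsilon. \tag{12}$$
The number of intervals is at most $K=(R+1)2^N=\exp(O(H/g))$.

**Step 3: choice of levels.** By (10), $1-\epsilon\le\ell_{t+1}/\ell_t\le1$. Also $\ell_N/\ell_0\le2(1-\epsilon/2)^N<\mathrm e^{-H}$. Rescale the line, and the lengths $\ell_t$ with it, so that $\ell_0=\mathrm e^{h_M+9\epsilon}$. The inequality $h(\boldsymbol\xi_t)\ge\ln\ell_t-9\epsilon$ from (12) is preserved.

Let $t_m$ be the largest $t$ with $\ell_t\ge\mathrm e^{h_m+9\epsilon}$. Then $t_m<N$, and $t_m$ is nonincreasing in $m$. Taking $\mathbf y_m=(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_{t_m})$ gives $h(\mathbf x|\mathbf y_m)\ge h_m$ and
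$$L_K(\mathbf e_m)\le\ell_{t_m}\le\frac{\mathrm e^{h_m+9\epsilon}}{1-\epsilon}\le\mathrm e^{h_m+g}.\qquad\square$$

For a single interval, overlapping windows improve on the factor $\sqrt2$ given by nested binary partitions.

**Proposition 3.** *For any $h_1\le\cdots\le h_M$, there is an estimation scheme with bounded $\mathbf x$ such that, for all $m$,*
$$h(\mathbf x|\mathbf y_m)\ge h_m,\qquad2\,\mathrm D_{\max}(\mathbf e_m)\le\mathrm e^{h_m+0.286}.$$

*Proof.* We reveal a uniform base-5 digit through nested windows of $4$, $3$, $2$ and $1$ consecutive values. At each stage, the current weight vector of the digit is split into a left part and a right part. Given the digit, one part is announced, with probability proportional to its entry at that digit. The splittings are
$$\begin{aligned}(10,10,10,10,10)&=(10,8,5,2,0)+(0,2,5,8,10),\\(10,8,5,2)&=(10,7,3,0)+(0,1,2,2),\\(a,b,c)&=\big(a,\tfrac{ab}{a+c},0\big)+\big(0,\tfrac{bc}{a+c},c\big).\end{aligned}$$
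The vector $(2,5,8,10)$ is split by the mirror image of the second rule, and the last stage reveals the digit.

Let $\eta_i$ be the conditional entropy of the digit given the announcements down to window size $i$. Then $\eta_1=0$, and
$$\begin{aligned}\eta_4&=\mathcal H(0.4,0.32,0.2,0.08)>1.2550,\\\eta_3&=0.8\,\mathcal H(0.5,0.35,0.15)+0.2\,\mathcal H(0.2,0.4,0.4)>1.0098,\\\eta_2&=0.8\,\mathcal H(0.35)+0.2\,\mathcal H(0.4)>0.6525.\end{aligned}$$

Let $\boldsymbol\theta$ be uniform on $[0,1)$. Given $\boldsymbol\theta$, let $\mathbf x$ be uniform on a centered interval of length $5^{T+\boldsymbol\theta}$, where $T$ is a large integer. Subdivide this interval in base 5, so that digit $j<T$ selects a cell of length $5^{j+\boldsymbol\theta}$. Generate the announcements independently for each digit.

For a target length $\ell<5^T$, define the random integers $\mathbf j$ and $\mathbf i$ by
$$1\le\ell/5^{\mathbf j+\boldsymbol\theta}<5,\qquad\mathbf i=\lfloor\ell/5^{\mathbf j+\boldsymbol\theta}\rfloor.$$
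Reveal $\boldsymbol\theta$, all announcements for digits above $\mathbf j$, and those for digit $\mathbf j$ down to window size $\mathbf i$. This information is nested as $\ell$ varies. It confines $\mathbf x$ to a known interval of length at most $\ell$, whose midpoint we use as the estimate. The error is symmetric by the mirror symmetry of the rules, so $2\,\mathrm D_{\max}\le\ell$.

The variable $\ln(\ell/5^{\mathbf j+\boldsymbol\theta})$ is uniform on $[0,\ln5)$. Hence the conditional entropy of $\mathbf x$ equals
$$\ln\ell-\frac{\ln5}2+\frac1{\ln5}\sum_{i=2}^4\eta_i\ln\frac{i+1}i>\ln\ell-0.286.$$
It remains to take $\ell=\mathrm e^{h_m+0.286}$ for each $m$. $\square$

## 4. Joint Bounds for Prediction

Consider a real process $\{\mathbf x_k\}$ at a time $k\ge M$. Its *profile* is the nondecreasing sequence
$$h_m=h(\mathbf x_k|\mathbf x_{0,\ldots,k-m}),\qquad1\le m\le M.$$
From now on, $\mathbf e_m=\mathbf x_k-f_{k,m}(\mathbf x_{0,\ldots,k-m})$ denotes the $m$-step prediction error. Theorems 1 and 2 apply with $\mathbf y_m=\mathbf x_{0,\ldots,k-m}$.

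To transfer the constructions, we use the familiar device of storing information in the fine digits of earlier samples.

**Proposition 4.** *Consider an estimation scheme with bounded $\mathbf x$, and numbers $h_1\le\cdots\le h_M$ with $h(\mathbf x|\mathbf y_m)\ge h_m$. For every $0<\eta\le\mathrm e^{h_1}$, there is a bounded, strictly stationary process whose profile is exactly $(h_1,\ldots,h_M)$ at every time $k\ge M$. It has $m$-step predictors whose errors can be coupled to lie within $\eta$ of the corresponding errors of the scheme.*

*Proof.* **Step 1: rounding.** Put $\mathbf z=\lfloor\mathbf x/\eta\rfloor$ and $\mathbf x^*=\eta(\mathbf z+\mathbf u)$, with $\mathbf u$ independent and uniform on $[0,1)$. Then $|\mathbf x^*-\mathbf x|\le\eta$. Averaging a density over cells does not decrease its entropy, so $h_m^*:=h(\mathbf x^*|\mathbf y_m)\ge h_m$. Add the level $\mathbf y_0=(\mathbf z,\mathbf y_1)$, for which $h_0^*=\ln\eta\le h_1$.

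**Step 2: matching the profile.** Interpolate $h_0^*,\ldots,h_M^*$ linearly, and let $t_m\le m$ be the first point where the interpolant equals $h_m$. With a further independent variable $\mathbf v$, uniform on $[0,1)$, put
$$\mathbf y_m^*=(\mathbf v,\mathbf y_{\lfloor t_m+\mathbf v\rfloor}).$$
This side information is nested, it determines $\mathbf y_m$, and $h(\mathbf x^*|\mathbf y_m^*)=h_m$.

**Step 3: the process.** The variables $\mathbf y_M^*,\ldots,\mathbf y_1^*,\mathbf z$ can be sampled in this order, each as a function of its predecessor and one fresh uniform variable. Take independent uniform variables $\mathbf u_{k,j}$ for $k\in\mathbb Z$ and $0\le j\le M$. For each $k$, run this sampling procedure, using $\mathbf u_{k-j,j}$ for $\mathbf y_j^*$ and $\mathbf u_{k,0}$ for $\mathbf z$. Call the results $\mathbf y_{j,k}^*$ and $\mathbf z_k$.

Let $\mathbf u_k$ be the uniform variable obtained by interleaving the binary digits of $\mathbf u_{k,1},\ldots,\mathbf u_{k,M}$. Define the stationary process
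$$\mathbf x_k=\eta(\mathbf z_k+\mathbf u_k).$$

For $k\ge M$, the past $\mathbf x_{0,\ldots,k-m}$ determines $\mathbf u_{k-j,j}$ for $m\le j\le M$, and hence determines $\mathbf y_{m,k}^*$. This past is a function of the $\mathbf u_{i,j}$ with $i\le k-m$. It is therefore independent of the remaining ingredients of $\mathbf x_k$, namely $\mathbf u_k$ and the $\mathbf u_{k-j,j}$ with $j<m$.

Thus the conditional law of $\mathbf x_k$ given this past is that of $\mathbf x^*$ given $\mathbf y_m^*=\mathbf y_{m,k}^*$. The original estimate serves as the predictor. $\square$

This passage increases $L_K$ by at most $2K\eta$ and $\mathrm D_{\max}$ by at most $2\eta$, and $\eta$ can be arbitrarily small.

For a prescribed profile, define the unavoidable excess over (1) as
$$\gamma_K(h_1,\ldots,h_M)=\inf\ \max_m\big[\ln L_K(\mathbf e_m)-h_m\big],$$
where the infimum is over all processes and times with that profile, and over all predictors. Let $\Gamma_K(H)$ be the supremum of $\gamma_K$ over profiles of any length with $h_M-h_1\le H$.

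**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $H\ge1$ and $K\ge1$,*
$$c\,\frac H{H+\ln K}\le\Gamma_K(H)\le C\,\frac H{H+\ln K}.$$
*The same holds if only stationary processes are allowed.*

*Proof.* Put $c=\min\{g_0,10^{-4}\}$ and $g=cH/(H+\ln K)$. Take any profile with $h_M-h_1=H$ and increments at most $g$. If its excess $\gamma_K$ were less than $g$, Theorem 1 would give
$$\ln K\ge10^{-4}H/g\ge H+\ln K,$$
which is impossible.

For the upper bound, suppose first that $\ln K\ge C_1H$. Propositions 2 and 4 give $\Gamma_K(H)\le C_1H/\ln K$. Otherwise, Propositions 3 and 4 give $\Gamma_K(H)\le0.286$. In both cases the bound is at most $(C_1+1)H/(H+\ln K)$, and the processes used are stationary. $\square$

In particular, allowing any number of intervals up to $\mathrm e^H$ still leaves an excess bounded away from zero. Letting $K\to\infty$ instead gives the following.

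**Corollary 1.** *For every profile and every $\varepsilon>0$, some stationary process with that profile has predictors with $|\mathrm{supp}(\mathbf e_m)|\le(1+\varepsilon)\mathrm e^{h_m}$ for all $m\le M$.*

So the support-length bound of [1] cannot be raised using the profile alone.

### 4.1. Joint bounds on the maximum prediction deviations

The maximum-deviation bound, in contrast, can be raised.

**Theorem 4.** *There are absolute constants $\delta_0,H_0>0$ such that, whenever a profile has increments at most $\delta_0$ and $h_M-h_1\ge H_0$, all predictors satisfy*
$$\mathrm D_{\max}(\mathbf e_m)>1.19\cdot\tfrac12\mathrm e^{h_m}\quad\text{for some }m\le M.$$
*Conversely, every profile belongs to a stationary process that has predictors with*
$$\mathrm D_{\max}(\mathbf e_m)<\tfrac43\cdot\tfrac12\mathrm e^{h_m}\quad\text{for all }m\le M.$$

*Proof.* The first statement follows from Theorem 2. The second follows from Propositions 3 and 4, since $0.286<\ln(4/3)$. $\square$

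### 4.2. Uniformizing at several horizons

The uniformizing-whitening principle of [1] aims at errors that are uniform and independent of the available past. We finally determine when this can hold exactly at all horizons. For intervals, the necessary condition below belongs to the classical factorization theory of the uniform law [12].

**Proposition 5.** *A profile admits a process and predictors with bounded errors satisfying $|\mathrm{supp}(\mathbf e_m)|=\mathrm e^{h_m}$ for all $m$ if and only if every ratio $\mathrm e^{h_{m+1}-h_m}$ is an integer. In that case, a stationary process attains both bounds in (1) for all $m\le M$.*

*Proof.* Under equality, Lemma 1 shows that $\mathbf e_m$ is uniform on its support $\Omega_m$ and independent of $\mathbf x_{0,\ldots,k-m}$. The difference $\mathbf e_{m+1}-\mathbf e_m$ is a function of this past. Therefore
$$1_{\Omega_{m+1}}=1_{\Omega_m}*\mu\quad\text{almost everywhere},$$
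for a compactly supported positive measure $\mu$ of mass $\mathrm e^{h_{m+1}-h_m}$.

Consider any nonzero, finite, compactly supported positive measure $\mu$ for which $1_{\Omega_m}*\mu$ is integer-valued almost everywhere. Put $a=\min\Omega_m$ and $s=\min\mathrm{supp}\,\mu$. On $[a+s,a+s+\varepsilon]$, the convolution has positive integral and is at most $\mu([s,s+\varepsilon])$. Letting $\varepsilon\to0$ gives $\mu(\{s\})\ge1$.

Removing a unit mass at $s$ keeps the convolution integer-valued. Repeating this must end at the zero measure, so the total mass is an integer.

Conversely, suppose the ratios are integers. Take $\mathbf x$ uniform on $[0,\mathrm e^{h_M})$, put $\mathbf y_m=\lfloor\mathbf x\,\mathrm e^{-h_m}\rfloor$, and estimate by cell midpoints. This is an estimation scheme that attains both bounds. The fractional part of $\mathbf x\,\mathrm e^{-h_1}$ is uniform and independent of its integer part, so Step 3 of Proposition 4 applies directly with $\eta=\mathrm e^{h_1}$. $\square$

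## 5. Conclusion

The two bounds of Fang and Zhu behave differently once several horizons are considered. The support-length bounds can always be approached together. For finely spaced entropies spanning $H$ nats, a small excess $g$ costs $\exp(\Theta(H/g))$ intervals. The maximum-deviation bounds carry an unavoidable constant factor.

We have determined the order of the tradeoff in both parameters, but not its leading constant. The exact worst-case factor for the maximum deviation, which lies between $1.19$ and $4/3$, also remains open.

## References

[1] S. Fang and Q. Zhu, "Generic bounds on the maximum deviations in sequential prediction: An information-theoretic analysis," arXiv:1910.06742, 2019.

[2] S. Fang, M. Skoglund, K. H. Johansson, H. Ishii, and Q. Zhu, "Generic variance bounds on estimation and prediction errors in time series analysis: An entropy perspective," arXiv:1904.04765, 2019.

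[3] S. Fang and Q. Zhu, "Fundamental limits of prediction, generalization, and recursion: An entropic-innovations perspective," arXiv:2001.03813, 2020.

[4] P. M. Catt, "On the limits of prediction: Forecastability profiles and information decay in time series," arXiv:2603.20546, 2026.

[5] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, pp. 269–275, 1991.

[6] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, pp. 918–926, 2001.

[7] C. T. Li, "Asymptotically scale-invariant multi-resolution quantization," arXiv:2006.01949, 2020.

[8] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[9] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, pp. 391–421, 1939.

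[10] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423, 1948.

[11] W. Parry, "Intrinsic Markov chains," *Trans. Amer. Math. Soc.*, vol. 112, pp. 55–66, 1964.

[12] T. Lewis, "The factorization of the rectangular distribution," *J. Appl. Probab.*, vol. 4, pp. 529–542, 1967.
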